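# SOME INSTABILITY RESULTS FOR THE COPOSITIVE GENERALIZED LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of N. N. Tam, a copositive plus generalized linear complementarity problem in $R^n$ that stays solvable under small changes of its vector also stays solvable under small changes of its matrix. We measure the failure of this implication for matrices that are only copositive. For every $n\ge4$ we construct a pointed cone and a problem on it with a symmetric, nonsingular, copositive matrix and a unique solution. It survives all small perturbations that change the matrix by rank at most $n-2$, yet it is a limit of unsolvable problems. For nonsingular matrices and pointed cones, $n-2$ is best possible. On the orthant $R^n_+$, $n\ge 6$, we obtain the rank $\lfloor n/2\rfloor-3$ with a 0–1 matrix and a nonempty bounded solution set.

## 1. Introduction

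Given a closed convex cone $\Delta\subset R^n$ with dual cone $\Delta^*$, a matrix $M\in R^{n\times n}$ and $q\in R^n$, the *generalized linear complementarity problem* asks for $x$ with
$$x\in\Delta,\qquad Mx+q\in\Delta^*,\qquad \langle Mx+q,x\rangle=0 .$$
We write $\mathrm{Sol}(M,q,\Delta)$ for the set of such $x$. The matrix $M$ is *copositive* on $\Delta$ if $\langle Mx,x\rangle\ge0$ for all $x\in\Delta$. It is *copositive plus* if, in addition, equality at $x\in\Delta$ forces $(M+M^T)x=0$.

Stability for polyhedral constraints was studied by Robinson [8], Doverspike [1] and Gowda and Pang [2], among others. For copositive plus matrices on general cones, Gowda and Seidman [3] treated perturbations of $q$ and asked whether $M$ can be perturbed too. Tam [9, Theorem 2.1] answered this by proving that, for such matrices, the following are equivalent:

(a) $\mathrm{Sol}(M,q,\Delta)$ is nonempty and bounded;

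(b) $q\in\mathrm{int}(\Delta^*-M\Delta)$;

(c) $\mathrm{Sol}(M',q',\Delta)\ne\emptyset$ for all $(M',q')$ near $(M,q)$.

To interpolate between the two kinds of perturbation, consider for $0\le r\le n$ the property

(c$_r$) $\mathrm{Sol}(M',q',\Delta)\ne\emptyset$ for all $(M',q')$ near $(M,q)$ with $\mathrm{rank}(M'-M)\le r$.

Thus (c$_0$) is stability with respect to $q$, and (c$_n$) is (c). Since (c$_0$) always implies (b), Tam's theorem gives (c$_0$) $\Rightarrow$ (c) for copositive plus matrices.

Example 3.3 of [9] shows that (b) does not imply (c) for copositive matrices. In that example, however, both (a) and (c$_0$) fail. This leaves the following question: *for a copositive matrix, do* (a) *and* (c$_0$) *imply* (c), *and if not, for which $r$ do* (a) *and* (c$_r$) *imply* (c)*?*

The closest earlier result known to us is due to Kelly and Watson [4]. They found a nondegenerate $4\times4$ Q-matrix, that is, one whose problem on $R^4_+$ is solvable for every $q$, which is a limit of matrices that are not Q-matrices. With $q=0$ it satisfies (a) and (c$_0$) but not (c). Their matrix is not copositive. We know of no earlier result separating (c$_r$) from (c) for $r\ge1$, with or without copositivity.

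We show that, for nonsingular copositive matrices on pointed cones and $n\ge4$, the least sufficient $r$ is exactly $n-1$. Our tools are the birth–death critical points of Morse theory and the Hartman–Stampacchia Theorem [5, Chap. 1]. The latter says that for a continuous map $G$ on a nonempty compact convex set $X$, the problem $\mathrm{VI}(G,X)$ of finding $x\in X$ with $\langle G(x),y-x\rangle\ge0$ for all $y\in X$ has a solution.

Vectors carry the Euclidean norm and matrices the operator norm. The *size* of a perturbation is $\max\{\|M'-M\|,\|q'-q\|\}$. Finite-dimensional spaces of polynomial maps carry arbitrary fixed norms.

## 2. Perturbation results

We prove three theorems.

**Theorem 2.1.** *Let $n\ge4$. Write $x=(t,z,\tau)\in R\times R^{n-2}\times R$ and put*
$$Mx=(\tau,-z,t),\qquad q=(-1,0,0).\tag{2.1}$$
*There is a pointed, closed, convex cone $\Delta\subset R^n$ with nonempty interior such that:*

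(i) *$M$ is copositive on $\Delta$.*

(ii) *$\mathrm{Sol}(M,q,\Delta)$ consists of one point $\bar x$.*

(iii) *Each neighborhood of $\bar x$ meets $\mathrm{Sol}(M',q',\Delta)$ whenever $(M',q')$ is close enough to $(M,q)$ and $\mathrm{rank}(M'-M)\le n-2$.*

(iv) *There are matrices $M^j\to M$ with $\mathrm{Sol}(M^j,q,\Delta)=\emptyset$.*

**Theorem 2.2.** *If $\Delta\subset R^n$ is a pointed, closed, convex cone and $M$ is nonsingular, then* (c$_{n-1}$) *implies* (c) *for every $q$.*

**Theorem 2.3.** *Let $n\ge6$ and $\Delta=R^n_+$. There are a matrix $M$ with entries in $\{0,1\}$ and a vector $q$ satisfying* (a) *and* (c$_r$) *with $r=\lfloor n/2\rfloor-3$, such that $\mathrm{Sol}(M',q,\Delta)=\emptyset$ for some nonnegative matrices $M'$ arbitrarily close to $M$.*

**Remark 2.1.** In Theorems 2.1 and 2.3 both (a) and (b) hold, while (c) fails. Theorems 2.1 and 2.2 together give the exact value $n-1$ announced above, against the value $0$ for copositive plus matrices.

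**Remark 2.2.** If singular matrices or nonpointed cones are admitted, the least sufficient rank is $n-1$ or $n$, and we do not decide which. Nor do we claim that the rank in Theorem 2.3 is optimal. The cone in Theorem 2.1 comes from an infinite gluing construction. For even $n$, Example 3.2 reaches the rank $n-3$ on a standard cone.

The proof of Theorem 2.1 reduces the complementarity problem to finding a zero of a perturbed gradient field. Degenerate critical points are then planted so that every perturbation of low rank creates a zero, while one chosen sequence of perturbations does not. We need three lemmas. Put $d=n-2\ge2$, and let $D$ be the closed unit ball of $R^d$.

**Lemma 2.1.** *Let $z^1,\dots,z^m$ be distinct points of an open ball $O\subset R^d$, and let $y^1,\dots,y^m$ be unit vectors. There is a smooth function $\varphi$ on $R^d$, equal to the coordinate $z_1$ outside a compact subset of $O$, whose critical points are exactly the $z^i$, and which near $z^i$ has the form*
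$$\varphi=\mathrm{const}+\tfrac13u^3+\tfrac12\|w\|^2,\qquad z=z^i+uy^i+w,\quad w\perp y^i.\tag{2.2}$$

*Proof.* Write $z=(z_1,z')$ and fix a small $r_0>0$. Take a smooth nondecreasing function $k$ with $k(r)=r$ near $0$ and $k(r)=1$ for $r\ge r_0$. Take a cutoff function $\chi$, equal to $1$ near $0$ and supported in $\{\|z\|^2<r_0\}$. For small $\delta>0$, the function
$$\varphi_0(z)=z_1k(\|z\|^2)+\delta\chi(z)\|z'\|^2$$
satisfies $\partial_1\varphi_0>0$ away from $0$. Near $0$ it equals $z_1^3+(\delta+z_1)\|z'\|^2$. This is $\frac13u^3+\frac12\|w\|^2$ in the coordinates $u=3^{1/3}z_1$, $w=\sqrt{2(\delta+z_1)}\,z'$.

On disjoint small balls about the $z^i$, replace the function $z_1$ by $z^i_1+\varphi_0(z-z^i)$. By the disc theorem [7], an orientation-preserving germ of a diffeomorphism fixing the center of a ball extends to a diffeomorphism that is the identity outside a compact subset of the ball. Composing with one such diffeomorphism in each small ball gives (2.2). □

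Write $\zeta=(z,\tau)\in R^d\times R$. For a map $F=(F_z,F_\tau)$ of $R^d\times R$ into itself, put
$$\widehat F(\zeta)=F_z(\zeta)+F_\tau(\zeta)z\in R^d.$$
Define
$$N(\zeta)=(-z,1),\qquad S(\zeta)=(1,z_1,\dots,z_{d-1},\tau),\qquad U=\widehat S .$$
Then $\widehat N=0$ and $U=(1+\tau z_1,\ z_1+\tau z_2,\dots)$.

Let $\mathcal P$ be the space of polynomial maps $R^d\times R\to R^d$ of degree at most $3$. Let $\mathcal P_U$ be the subspace of those $W$ for which all the minors $W_iU_l-W_lU_i$ vanish identically.

**Lemma 2.2.** *Let $\mathcal C\subset\mathcal P\setminus\mathcal P_U$ be compact. There are a $C^2$ function $\psi:D\to[0,\frac14]$ and positive numbers $\varepsilon_j\to0$ such that $f(z)=\frac12\|z\|^2+\psi(z)$ is convex and the following hold.*

(1) *The solutions of $\mathrm{VI}(\nabla\psi,D)$ are $0$ and $-e_1$, and $\psi(0)>0=\psi(-e_1)$.*

(2) *For each neighborhood $V$ of $0$ there is $\nu_0>0$ such that*
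$$\rho(z)\nabla\psi(z)+\nu W(z,f(z))$$
*has a zero in $V$ for all $\nu\in(0,\nu_0]$, all $W\in\mathcal C$ and all continuous $\rho:D\to[\frac12,2]$.*

(3) *For every $j$ and every such $\rho$, the field $\rho(z)\nabla\psi(z)+\varepsilon_jU(z,f(z))$ has no zero in $D$.*

*Proof.* By the $C^2$ norm we mean the largest of the suprema over $D$ of the norms of a function, its gradient and its Hessian. We shall keep the $C^2$ norm of $\psi$ below $\frac14$. Then $f$ is convex, $|f|\le\frac34$, and
$$U_1(z,f(z))\ge\tfrac14\qquad\forall z\in D.\tag{2.3}$$
Let $L$ bound $\|U\|$ and all $\|W\|$, $W\in\mathcal C$, on $D\times[-1,1]$.

*Step 1: a staircase.* Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. Put $\theta_k(r)=\theta(4^kr)$. Choose $\alpha\in(0,\frac1{16})$ so that $\alpha z_1\theta_5(\|z\|)$ has $C^2$ norm below $\frac1{16}$. Let $g=\sum_{k\ge1}\beta_k\theta_k$, where the $\beta_k>0$ are so small that the $C^2$ norms of the terms $\beta_k\theta_k(z_1)$ sum to less than $\frac1{16}$.

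Let $O_k$ be the open ball with center $3\cdot4^{-k}e_1$ and radius $4^{-k}$. On $O_k$ the function $\alpha+g(z_1)$ is a constant $s_k$, and these constants are distinct. For $j\ge1$ put
$$\Omega_j=O_{6j}\cup\dots\cup O_{6j+5}.$$

*Step 2: critical points in $\Omega_j$.* Fix $j$. For $W\in\mathcal C$, some minor of $W$ and $U$, evaluated at $(z,\frac12\|z\|^2+s)$, is a nonzero polynomial in $(z,s)$ of degree at most $5$ in $s$. It cannot vanish on all six sets $O_k\times\{s_k\}$ with $O_k\subset\Omega_j$. Hence $W$ and $U$ are linearly independent at some point $(z,\frac12\|z\|^2+s_k)$ with $z\in O_k\subset\Omega_j$. At that point some unit vector $y$ satisfies $\langle y,U\rangle>0>\langle y,W\rangle$.

By compactness of $\mathcal C$, there are finitely many such points $\zeta^i=(z^i,\tau^i)$, unit vectors $y^i$, and a number $\eta_j>0$ with these properties:

- For every $i$, $\langle y^i,U(\zeta)\rangle>0$ whenever $\|\zeta-\zeta^i\|\le\eta_j$.
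- For every $W\in\mathcal C$ there is an $i$ such that $\langle y^i,W(\zeta)\rangle\le-\eta_j$ whenever $\|\zeta-\zeta^i\|\le\eta_j$.

After moving the points slightly and decreasing $\eta_j$, we may assume that the $z^i$ are distinct. Apply Lemma 2.1 in each of the six balls to get a function $\varphi$, equal to $z_1$ outside a compact subset of $\Omega_j$.

Choose disjoint closed balls $V_i\subset\Omega_j$ centered at the $z^i$, on which (2.2) holds and $(z,\frac12\|z\|^2+s_k)$ stays within $\eta_j/2$ of $\zeta^i$. Take a smooth function $\ell$, compactly supported in $\Omega_j$, which equals $\langle y^i,z-z^i\rangle$ on each $V_i$. Put $\varphi_j=\varphi+\kappa_j\ell$, where $\kappa_j>0$ will be chosen last. Then
$$\nabla\varphi_j=(u^2+\kappa_j)y^i+w\qquad\text{on }V_i.\tag{2.4}$$

There are positive numbers $\bar\kappa_j,m_j,L_j$ such that, for all $\kappa_j\le\bar\kappa_j$, the $C^2$ norm of $\varphi_j$ is at most $L_j$ and $\|\nabla\varphi_j\|\ge m_j$ on $\Omega_j\setminus\bigcup_iV_i$. Choose $\lambda_j\in(0,m_j/(2L))$ so small that, for $0<\mu\le\lambda_j$, each $V_i$ contains the cylinder
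$$Z_i(\mu)=\{z^i+uy^i+w:\ 0\le u\le2\sqrt{L\mu},\ w\perp y^i,\ \|w\|\le3L\mu\}.$$

*Step 3: the function $\psi$.* For a sequence $\alpha=A_0>A_1>\cdots\to0$, define
$$h=\sum_{j\ge0}(A_j-A_{j+1})\theta_{6j+5},\qquad \psi(z)=\alpha+g(z_1)+z_1h(\|z\|)+\sum_{j\ge1}A_j(\varphi_j(z)-z_1).$$
Choose $A_1,A_2,\dots$ successively, so small that:

- the terms with $j\ge1$ contributed to $\psi$ by the two series have $C^2$ norms summing to less than $\frac1{16}$, for all choices $\kappa_j\le\bar\kappa_j$;
- $A_jL_j\le\eta_j/2$;
- the numbers $\varepsilon_j:=\lambda_jA_j$ decrease to $0$, and $9L_{j+1}A_{j+1}\le\varepsilon_j$.

Finally choose $\kappa_j\in(0,\bar\kappa_j]$ with $4\kappa_jA_j\le\eta_j\varepsilon_{j+1}$.

On $O_k\subset\Omega_j$ we have $h(\|z\|)=A_j$, so $\psi=s_k+A_j\varphi_j$. In particular, $(z,f(z))$ is within $\eta_j$ of $\zeta^i$ for $z\in V_i$. Moreover, $\psi(0)=\alpha$ and $\nabla\psi(0)=0$. At every $z\ne0$ outside $\bigcup_j\Omega_j$,
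$$\partial_1\psi=g'(z_1)+h(\|z\|)+z_1^2h'(\|z\|)/\|z\|>0.\tag{2.5}$$

*Step 4: verification.* By (2.4), (2.5) and the choice of $m_j$, the only zero of $\nabla\psi$ is $0$. On $\partial D$ the gradient is a positive multiple of $e_1$, so the only boundary solution of $\mathrm{VI}(\nabla\psi,D)$ is $-e_1$. We have $\psi(-e_1)=0$. A minimizer of $\psi$ solves this variational inequality, so $\psi\ge0$. This proves (1).

For (2), let $\varepsilon_{j+1}\le\nu\le\varepsilon_j$ and $\mu=\nu/A_j$. Then $4\kappa_j/\eta_j\le\mu\le\lambda_j$. Take the index $i$ assigned to $W$ in Step 2, and consider $H=\rho\nabla\varphi_j+\mu W(z,f(z))$ on $Z_i(\mu)$. By (2.4),
$$\begin{aligned}
\langle H,y^i\rangle&\le2\kappa_j-\eta_j\mu<0&&\text{if }u=0,\\
\langle H,y^i\rangle&\ge2L\mu-L\mu>0&&\text{if }u=2\sqrt{L\mu},\\
\langle H,w/\|w\|\rangle&\ge\tfrac32L\mu-L\mu>0&&\text{if }\|w\|=3L\mu.
\end{aligned}$$
At a solution of $\mathrm{VI}(H,Z_i(\mu))$, the vector $-H$ is a nonnegative combination of the outer normals of the active faces. The three inequalities then give $\langle H,-H\rangle\ge0$, so $H=0$. This zero lies in $\Omega_j$, and the sets $\Omega_j$ shrink to the origin. Hence (2) holds.

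For (3), outside $\bigcup_l\Omega_l$ the first component of the field is positive by (2.3) and (2.5). On $\Omega_l$ the field equals $A_l(\rho\nabla\varphi_l+\mu U)$ with $\mu=\varepsilon_j/A_l$. There are two cases.

- If $l>j$, then $\mu\ge9L_l$, so the first component is positive by (2.3).
- If $l\le j$, then $\mu\le\lambda_l$. On each ball $V_i$ of $\Omega_l$, the component along $y^i$ is positive by (2.4). Elsewhere in $\Omega_l$, we have $\|\rho\nabla\varphi_l\|\ge m_l/2>\mu L$. □

Now let $(M,q)$ be given by (2.1), and let $(M',q')$ be near it. Write $q'=q'_0(1,\pi)$ with $\pi=(\pi_z,\pi_\tau)\in R^{n-1}$, and let $P$ be the $(n-1)\times n$ matrix $(-\pi\ \ I)$. With $\xi=(1,\zeta)$, put
$$A(\zeta)=PM'\xi,\qquad F(\zeta)=(1+\langle\pi,\zeta\rangle)A(\zeta)-\langle A(\zeta),\zeta\rangle\pi.\tag{2.6}$$
Then $\widehat F\in\mathcal P$, and $F=N$ for the unperturbed data. These definitions involve no cone.

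**Lemma 2.3.** *There is a compact set $\mathcal C\subset\mathcal P\setminus\mathcal P_U$ with the following property. If a perturbation has sufficiently small size $\delta$ and $\mathrm{rank}(M'-M)\le n-2$, then either $\widehat F=0$, or $\widehat F=\nu W$ with $W\in\mathcal C$ and $0<\nu=O(\delta)$.*

*Proof.* There are a unique number $\sigma$ and a unique affine map $C$ with $C_\tau(0)=0$ such that
$$P(M'-M)\xi=\sigma(N(\zeta)-\tau\pi)+C(\zeta).\tag{2.7}$$
Put $\nu=\|C\|+\|\pi\|$. Both $\sigma$ and $\nu$ are $O(\delta)$. Since $PM\xi=N-\tau\pi$, substitution in (2.6) gives
$$F=(1+\sigma)\big[(1+\langle\pi,\zeta\rangle)N-(2\tau-\|z\|^2)\pi\big]+C+\langle\pi,\zeta\rangle C-\langle C,\zeta\rangle\pi .$$
Therefore $\widehat F=\mathcal L(C,\pi)+O(\delta\nu)$ in $\mathcal P$, where
$$\mathcal L(C,\pi)=C_z+C_\tau z-(2\tau-\|z\|^2)(\pi_z+\pi_\tau z).$$
In particular, $\widehat F=0$ if $\nu=0$.

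We claim that
$$\mathcal L(C,\pi)\in\mathcal P_U\quad\Longrightarrow\quad\pi=0\ \text{ and }\ C=\beta S\text{ for some }\beta\in R.\tag{2.8}$$
The polynomial $U_1=1+\tau z_1$ is irreducible and does not divide $U_2$. Hence $\mathcal L(C,\pi)=(\beta+\gamma)U$, with a constant $\beta$ and a linear form $\gamma$. The cubic terms give $\pi_\tau\|z\|^2z=\gamma\tau z$, so $\pi_\tau=0$ and $\gamma=0$. The quadratic terms then give
$$C_\tau z+\|z\|^2\pi_z=\beta\tau z.$$
Setting $z_i=0$ in the $i$th component and using $d\ge2$, we get $\pi_z=0$. Thus $C_\tau=\beta\tau$, and the remaining terms give $C=\beta S$. This proves (2.8).

Let $\mathcal C$ be the closure of the bounded set of all $\widehat F/\nu$ arising from perturbations with $\nu>0$, rank at most $n-2$ and size below $\delta_0$. Suppose that $\mathcal C$ meets $\mathcal P_U$ for every small $\delta_0$. Then along some sequence of such perturbations with sizes tending to $0$, the distance from $\widehat F/\nu$ to $\mathcal P_U$ tends to $0$. By (2.8), along a subsequence $(C,\pi)/\nu\to(\beta S,0)$ with $\beta\ne0$.

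Divide (2.7) by $|\sigma|+\nu$ and pass to a further subsequence. The matrices $P(M'-M)/(|\sigma|+\nu)$ converge to the coefficient matrix of $aN+bS$ for some $(a,b)\ne(0,0)$. As linear forms in $(t,z,\tau)$, its rows are
$$b\tau+at,\quad bt-az_1,\quad bz_1-az_2,\quad\dots,\quad bz_{d-1}-az_d .$$
These $n-1$ forms are linearly independent. This is impossible for a limit of matrices of rank at most $n-2$. □

*Proof of Theorem 2.1.* Take $\mathcal C$ from Lemma 2.3, and then $\psi$, $f$ and $\varepsilon_j$ from Lemma 2.2. Define
$$\Gamma=\{(z,\tau):z\in D,\ f(z)\le\tau\le1\},\qquad\Delta=\{t(1,\zeta):t\ge0,\ \zeta\in\Gamma\}.$$
The set $\Gamma$ is compact and convex with nonempty interior, so $\Delta$ is a cone of the required kind. For $\xi=(1,\zeta)$ with $\zeta\in\Gamma$,
$$\langle M\xi,\xi\rangle=2\tau-\|z\|^2\ge2\psi(z)\ge0.$$
This is (i).

Let $(M',q')$ be so close to $(M,q)$ that $q'_0<0$, and that $1+\langle\pi,\zeta\rangle>0$ and $\frac12\le F_\tau\le2$ on $\Gamma$. Then $\langle q',\xi\rangle<0$ on $\Gamma$, so $0$ is not a solution. A point $x=t\xi$ with $t>0$ satisfies $\langle M'x+q',x\rangle=0$ exactly when
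$$\langle M'\xi,\xi\rangle>0,\qquad t=-\langle q',\xi\rangle/\langle M'\xi,\xi\rangle.\tag{2.9}$$
In that case $M'x+q'=tY$, where
$$Y=M'\xi-\frac{\langle M'\xi,\xi\rangle}{\langle q',\xi\rangle}\,q'=(0,A)-\frac{\langle A,\zeta\rangle}{1+\langle\pi,\zeta\rangle}\,(1,\pi).$$
The second equality holds because $M'\xi-(0,A)$ is a multiple of $q'$.

We have $\langle Y,\xi\rangle=0$, and the last $n-1$ coordinates of $Y$ form a positive multiple of $F(\zeta)$. So $Y\in\Delta^*$ if and only if $\zeta$ solves $\mathrm{VI}(F,\Gamma)$. Since $F_\tau>0$ and $f$ is convex, this means that $\tau=f(z)$ and that $z$ solves $\mathrm{VI}(G,D)$, where
$$G(z)=F_z+F_\tau\nabla f(z)=F_\tau(z,f(z))\nabla\psi(z)+\widehat F(z,f(z)).\tag{2.10}$$
Thus the points of $\mathrm{Sol}(M',q',\Delta)$ correspond, through (2.9), to the solutions $z$ of $\mathrm{VI}(G,D)$ for which $\xi=(1,z,f(z))$ satisfies $\langle M'\xi,\xi\rangle>0$.

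For the unperturbed data, $G=\nabla\psi$ and $\langle M\xi,\xi\rangle=2\psi(z)$. By Lemma 2.2(1), only $z=0$ qualifies. This is (ii).

Let $\mathrm{rank}(M'-M)\le n-2$. If $\widehat F=0$, then $G(0)=0$. Otherwise, Lemma 2.3 and Lemma 2.2(2) give a zero of $G$ that tends to $0$ with the size of the perturbation. In both cases $\langle M'\xi,\xi\rangle$ tends to $2\psi(0)>0$. So (2.9) gives a solution tending to $\bar x$. This is (iii).

Finally, let $Ex=(0,t,z_1,\dots,z_{d-1},\tau)$ and take $(M',q')=(M+\varepsilon_jE,q)$ with $j$ large. Then $\pi=0$ and $\widehat F=\varepsilon_jU$. By Lemma 2.2(3), the nonempty compact solution set $X_j$ of $\mathrm{VI}(G,D)$ lies in $\partial D$. Every limit of points $z^{(j)}\in X_j$ along a subsequence solves $\mathrm{VI}(\nabla\psi,D)$, and so equals $-e_1$. As $\psi(-e_1)=0$, it follows that
$$\delta_j:=\max_{z\in X_j}\langle(M+\varepsilon_jE)\xi,\xi\rangle\to0 .$$
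Obtain $M^j$ by subtracting $\delta_j$ from the upper left entry of $M+\varepsilon_jE$. Since $\pi=0$, this changes neither $F$ nor $X_j$. Now $\langle M^j\xi,\xi\rangle\le0$ for all $z\in X_j$, so $\mathrm{Sol}(M^j,q,\Delta)=\emptyset$. This is (iv). □

*Proof of Theorem 2.2.* Suppose that $(M^k,q^k)\to(M,q)$ and $\mathrm{Sol}(M^k,q^k,\Delta)=\emptyset$. Then $q^k\ne0$, since otherwise $0$ would be a solution. We may assume that $p^k=q^k/\|q^k\|$ converges to a unit vector $p$. Because $\Delta$ is pointed, there is a sign $\iota$ with $\iota M^{-1}p\notin\Delta$. Choose $h\in\Delta^*$ with $\langle h,\iota M^{-1}p\rangle<0$.

Put
$$s_k=\iota\big(\|M^k-M\|^{1/2}+1/k\big),\qquad B^k=(1+s_k)M^k-M.$$
Then $B^k/s_k\to M$. For large $k$, the vector $u^k=(B^k)^{-1}p^k$ is therefore defined, and $|s_k|u^k\to\iota M^{-1}p$. Hence $h^k=-h/\langle h,u^k\rangle$ lies in $\Delta^*$ and tends to $0$. The matrices
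$$\widetilde M^k=(1+s_k)M^k+p^k(h^k)^T$$
converge to $M$ and satisfy $(\widetilde M^k-M)u^k=0$. So $\mathrm{rank}(\widetilde M^k-M)\le n-1$.

Suppose that $x\in\mathrm{Sol}(\widetilde M^k,q^k,\Delta)$. Put $\lambda=1+\langle h^k,x\rangle/\|q^k\|\ge1$ and $x'=(1+s_k)x/\lambda$. Then
$$\widetilde M^kx+q^k=\lambda(M^kx'+q^k),$$
so $x'\in\mathrm{Sol}(M^k,q^k,\Delta)$, which is impossible. Thus the failure of (c) implies the failure of (c$_{n-1}$). □

*Proof of Theorem 2.3.* We use repeated rows, a device also found in the copositive Q-matrix of Murthy, Parthasarathy and Ravindran [6]. First let $n=2k+2$ with $k\ge2$. Write $x=(z,a,t,v)\in R^k\times R^k\times R\times R$, and define $w=Mx+q$ by
$$\begin{aligned}
w_{z_i}&=\textstyle\sum_lz_l-2k,&\qquad w_{a_i}&=z_i+a_i-1,\\
w_t&=t+v-k,& w_v&=\textstyle\sum_la_l+t-k-\tfrac12 .
\end{aligned}$$
At a solution, $\sum z_l=2k$ and $a_i=\max\{1-z_i,0\}\le1$. Then $w_v\ge0$ gives $t>0$, so $t+v=k$. The solution set is thus bounded. It contains the point with $z=2ke_1$, $a=(0,1,\dots,1)$, $t=k$, $v=0$. So (a) holds.

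Add $\varepsilon\in(0,k]$ to each of the first $k$ diagonal entries of $M$. The block in $z$ becomes positive definite, and its unique solution is $z_i=2k/(k+\varepsilon)\ge1$. Hence $a=0$, and $w_v\ge0$ forces $t>k$. Then $tw_t>0$, so there is no solution.

Now take a small perturbation with $\mathrm{rank}(M'-M)\le k-2$. Consider the reduced problem obtained by setting $v=0$ and deleting the last row. The reduced part of $M$ is nonnegative with unit diagonal, so the reduced part of $M'$ has quadratic form at least $\frac12\|x\|^2$ on the orthant. The Hartman–Stampacchia Theorem, applied to the intersection of the orthant with a large ball, shows that the reduced problem is solvable for every $q'$. All its solutions satisfy $\|x\|\le2\|q'\|$.

Put $w'=M'x+q'$. The first $k$ rows of $M'$ have rank at most $k-1$. Hence there is $y\in R^k\setminus\{0\}$ with $\langle y,w'_z\rangle=\langle y,q'_z\rangle$ for all $x$. If this number is nonzero, then $w'_z\ne0$, so each reduced solution has some $z_i=0$. If it is zero, approximate $q'$ by vectors for which it is nonzero and pass to a limit. In both cases there is a reduced solution with some $z_i=0$.

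For small perturbations, every coordinate of $w'-w$ at this solution has absolute value at most $\frac16$. From $w'_{a_i}\ge0$ and $w'_t\ge0$ we get $a_i\ge\frac56$ and $t\ge k-\frac16$. Therefore
$$w'_v\ge\tfrac56-\tfrac16-\tfrac12-\tfrac16=0,$$
and the reduced solution solves the full problem. This proves (c$_{k-2}$).

For $n=2k+3$, add a variable $s$ with $w_s=s+1$ and keep it in the reduced problem. The argument is unchanged. □

## 3. Examples

We first display the smallest instance of Theorem 2.3.

**Example 3.1.** Let $\Delta=R^6_+$ and
$$M=\begin{bmatrix}1&1&0&0&0&0\\1&1&0&0&0&0\\1&0&1&0&0&0\\0&1&0&1&0&0\\0&0&0&0&1&1\\0&0&1&1&1&0\end{bmatrix},\qquad q=-\begin{pmatrix}4\\4\\1\\1\\2\\5/2\end{pmatrix}.$$
The first two rows are solved by the segment $x_1+x_2=4$, $x_1,x_2\ge0$. The other rows exclude its middle part, where $\min\{x_1,x_2\}>\frac12$. After a small change of $q$, the first two rows still have a solution near an end of the segment, and it extends to a solution of the whole problem. Adding a small $\varepsilon>0$ to $M_{11}$ and $M_{22}$ leaves only a point near the midpoint, and the problem becomes unsolvable.

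In the next example the cone is self-dual, and the destabilizing perturbation leaves the quadratic form unchanged.

**Example 3.2.** Let $n\ge4$ be even. Let $K=\{(t,z)\in R\times R^{n-2}:\|z\|\le t\}$ and $\Delta=K\times R_+$. For $x=(t,z,v)$ put
$$Mx+q=\big(2t-1,\ -z,\ t-\tfrac34\big).$$
Then $\langle Mx,x\rangle=2t^2-\|z\|^2+tv\ge0$ on $\Delta$.

At a solution $t\ge\frac34$, so $(t,z)$ and $(2t-1,-z)$ are nonzero orthogonal vectors of $K$. Hence $\|z\|=t$ and $(2t-1,-z)=\mu(t,-z)$ for some $\mu>0$. It follows that
$$\mathrm{Sol}(M,q,\Delta)=\{(1,z,0):\|z\|=1\},$$
and (a) holds.

Replace the component $-z$ by $-z+\varepsilon Tz$, where $T$ is skew-symmetric and nonsingular and $\varepsilon\ne0$. By the same reasoning, a solution would satisfy $\varepsilon Tz=(1-\mu)z$ with $z\ne0$. But $T$ has no real eigenvalue. So (c) fails.

We now check (c$_{n-3}$). Take a perturbation of small size $\delta$ and rank at most $n-3$. Let $M_0',q_0'$ be the parts of $M',q'$ belonging to $(t,z)$, and put $J=\mathrm{diag}(1,-I)$. The matrix $M_0'-J$ has order $n-1$ and rank at most $n-2$, while $M_0'-\frac98J$ is nonsingular. Let $\mu_0$ be the largest $\mu\in[1,\frac98]$ for which $M'_0-\mu J$ is singular.

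Suppose first that $q_0'$ is outside the range of $M_0'-\mu_0J$. The curve
$$y(\mu)=-(M_0'-\mu J)^{-1}q_0',\qquad\mu_0<\mu\le\tfrac98,$$
is then unbounded as $\mu\downarrow\mu_0$, and $y(\frac98)$ is close to $(\frac87,0)\in\mathrm{int}K$. Whenever $y(\mu)=(t,z)\in K$, the first equation gives $(2-\mu)t=1+O(\delta)(1+t)$, so $\frac78\le t\le\frac54$. Hence the curve meets $\partial K$ at a point $y$ with $t$ in this range.

At that point, $M_0'y+q_0'=\mu Jy$ lies in $K$ and is orthogonal to $y$. The last coordinate of $M'(y,0)+q'$ is at least $\frac18-O(\delta)>0$. Thus $(y,0)$ is a solution. These solutions are uniformly bounded, so the remaining vectors $q_0'$ are covered by passing to a limit.
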